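# Instance-Optimal Nearest Neighbor in Linear Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We describe an index for exact nearest neighbor queries in an arbitrary $n$-point metric space $S$. It occupies $O(n)$ space for every metric, and its query algorithm is deterministic. Let $D_\epsilon(S)$ be the number of distance evaluations that the best strategy tailored to $S$, with unlimited memory, needs to recognize a point of $S$ from distances of relative precision $\epsilon$. If $S$ together with the query has expansion constant $c$, the index answers with at most
$$D_\epsilon(S)+c^3\big(\log(c/\epsilon)+\log\log n\big)^{O(1)}$$
evaluations. For fixed $c$ and $\epsilon$ this is $(1+o(1))D_\epsilon(S)$ on every dataset. In particular, the cover tree bound $O(c^{12}\log n)$ improves to worst-case time $O(c^2\log_c n+c^3\log^{O(1)}c)$. We also show that a linear-size index which evaluates only distances to the query must pay an additive $\Omega(c^{9/4}/\log c)$.

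## 1. Introduction

In nearest neighbor search, a set $S$ of $n$ points from a metric space $(X,d)$ is preprocessed so that a point of $S$ closest to a query $q$ can be found quickly. When the metric is available only as a subroutine, two costs dominate: the size of the index and the number of distances evaluated per query.

Karger and Ruhl [KR02] introduced the expansion constant $c$ and gave a randomized structure of size $c^{O(1)}n\log n$; see [DGGS26] for its current form. Hildrum, Kubiatowicz and Rao [HKR03] obtained linear space for constant $c$. For approximate queries in doubling metrics, the bounds of [KL05, HM06, CG06] multiply $\log n$ by a power of the doubling constant.

The cover tree of Beygelzimer, Kakade and Langford [BKL06] takes $O(n)$ space in every metric, and their main theorem states an exact query time of $O(c^{12}\log n)$. Its proof has a gap, noticed by Curtin and confirmed in [EK22]. For a compressed variant, Elkin and Kurlin [EK23] proved the bound $O(c^2c_m^{10}\log n+c^3)$, where $c_m\le c$ is their minimized expansion constant. A smaller exponent appears in an idealized random walk of Ruhl, which may sample from arbitrary balls. It reaches the nearest neighbor in $O(\log n)$ rounds of about $c^2\log\log c$ evaluations each (see [DGGS26, §3.1]).

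All of these bounds multiply $\log n$ by a worst-case measure of dimension. We replace that product by the optimal cost of searching the given dataset, with leading constant one and in linear space.

### 1.1. Measures of Difficulty

Write $B(x,r)=\{y\in S:d(x,y)\le r\}$. The *expansion constant* of $S$ is the least $c\ge2$ with $|B(x,2r)|\le c|B(x,r)|$ for all $x\in S$ and $r>0$. Logarithms are to base 2.

Fix $0<\epsilon\le1/10$ and consider the following game. An unknown point lies in $A\subseteq S$. We probe some $x\in S$, and an adversary reports the distance from $x$ to the unknown point up to a factor $1+\epsilon$. An answer $v$ leaves the candidates
$$A[x,v]=\{y\in A: v\le d(x,y)\le(1+\epsilon)v\}.$$
The *search depth* $D_\epsilon(A)$ is the least number of adaptive probes that always leaves at most one candidate. It is monotone in $A$. The game is a finite-precision version of Seager's locating game [Sea13].

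By definition, any deterministic search method that tolerates relative error $\epsilon$ needs $D_\epsilon(S)$ evaluations in the worst case. This holds even with unlimited memory and with all queries taken from $S$.

We will show that $D_\epsilon(S)=O(c^2(1+\log_c n))$, but it can be far smaller. For example, give each leaf of a complete binary tree $c$ children. Put two of the new leaves at distance $4^{-j}$ when their lowest common ancestor has depth $j$. The expansion constant is $c$, while $D_\epsilon\le\log n+c$.

### 1.2. New Results

Let $c$ be the expansion constant of $S\cup\{q\}$, and let $L=\log(c/\epsilon)+\log\log n$. A word holds a pointer or a distance, and an evaluation takes unit time.

| | Space | Worst-case evaluations |
|---|---|---|
| Cover tree [BKL06] | $O(n)$ | $O(c^{12}\log n)$ (stated) |
| Compressed cover tree [EK23] | $O(n)$ | $O(c^2c_m^{10}\log n+c^3)$ |
| Theorem 3.4 | $O(n)$ | $D_\epsilon(S)+c^3L^{O(1)}$ |
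| Corollary 3.6 | $O(n)$ | $O(c^2\log_c n+c^3\log^{O(1)}c)$ |
| Theorem 4.1 | $o(n\log^2n)$ bits | $\Omega(c^{9/4}/\log c)$ when $n=c^{O(1)}$ |

The running time is proportional to the number of evaluations plus $\log n$. Every query is answered correctly, and no bound on the query's expansion is needed in advance. Theorem 4.1 shows that, in its model, a linear-size index cannot match Ruhl's walk.

The price is paid in preprocessing. The index is static, and its construction takes expected polynomial time for Corollary 3.6 and, for fixed $c$, quasipolynomial time for Theorem 3.4. Optimality is relative to finite-precision strategies. The best additive exponent remains open between $9/4$ and $3$.

### 1.3. Methods

An optimal strategy may be far too large to store. We store pieces of it, and between pieces we discard the search history. Before each new piece begins, a short detour confines the search to a ball in which every point was still a candidate, so no progress is lost. A separate structure finishes the exact search.

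Several ingredients are borrowed:

- Candidate elimination goes back to [Vid86], and median splits to [Uhl91].
- Bounding the size of an overlapping tree by counting halvings is in the spirit of [Ind01].
- Probing the center of a small heavy ball is used in [KL05, HM06].
- Navigation through random samples follows [KR02, HKR03, Cla06].
- Assigning each point to the first nearby point in a random order is from [CKR01].

## 2. Constructing and Using the Index

### 2.1. Radii and Probe Rules

Let $b$ be the expansion constant of $S$, rounded up to a power of two. Deleting one point at most doubles an expansion constant, so $b\le4c$.

For real $1<m\le n$, let $r_m(x)$ be the least $r$ with $|B(x,r)|\ge m$. It is nondecreasing in $m$, and $|r_m(x)-r_m(y)|\le d(x,y)$. Expansion gives
$$|B(x,\rho)|\le b^jm\ \text{ if }\rho<2^jr_m(x),\qquad r_{m/b^j}(x)\le2^{-j}r_m(x).\tag{1}$$
For every $p\in X$ and $\alpha<2^{j-1}$ we also have
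$$|\{x\in S:d(p,x)\le\alpha\, r_m(x)\}|\le b^jm.\tag{2}$$
Indeed, this set lies in $B(x,2\alpha r_m(x))$, where $x$ is its member with the largest $r_m$.

Write $D=D_\epsilon$. We use two rules to choose a probe for a set $A$ with $|A|\ge2$.

- The *optimal rule* picks $x$ such that $D(A[x,v])\le D(A)-1$ for all $v$.
- The *greedy rule* takes the largest power $h$ of $b$ with $h\le|A|$. It picks the $x\in A$ that minimizes the radius $\rho$ needed for $|B(x,\rho)\cap A|\ge h$.

**Lemma 2.1.** (Depth bound) *Let $x_i$ be the greedy probe for $A_i$, and let $A_{i+1}\subseteq A_i[x_i,v_i]$. For each power $h$ of $b$, at most $4b^2$ probes are made while $h\le|A_i|<bh$. Hence $D(A)\le4b^2(1+\log_b|A|)$.*

*Proof.* Among these probes the radii $\rho_i$ are nondecreasing. A probe with $v_i>\rho_i$ removes at least $h$ points, so there are fewer than $b$ of those.

Let $l$ be the last index. Every other probe $i<l$ satisfies
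$$v_i\le\rho_i\le\rho_l\le\operatorname{diam}A_l\le2.2\,v_i,$$
and $v_i>0$ because $|A_l|\ge2$. These answers therefore fit in three intervals of the form $[u,4u/3]$.

Probes whose answers lie in one such interval have mutual distances in $[u,1.47u]$. The balls of radius $0.495u$ around them are disjoint, and all lie within $4\cdot0.495u$ of any one of these probes. Applying expansion twice to the ball with the fewest points shows that there are at most $b^2$ of them. The total is at most $b+1+3b^2\le4b^2$. □

### 2.2. The Data Structure

If $n<2b^3\log^3b$, we use brute force. Otherwise, the *levels* are the numbers $n,n/2,n/4,\dots$ that are at least $b^3\log^3b$. Let $T$ be the smallest level.

The *trial levels* are those of $T,bT,b^2T,\dots$ that are below $n$. A trial level is *low* if it is at most $b^{11}$, and *high* otherwise. There are at most nine low levels, and $T$ is one of them.

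Say that $p$ *serves* $x$ at level $m$ if $d(p,x)\le3r_m(x)$. Let $\beta=15/14$. An *item* of level $m$ is a pair $(x,\Delta)$, where $x\in S$ and $\Delta$ is an integer power of $\beta$ in $[r_m(x)/8.5,\,2r_m(x)]$. A *bucket* is an array of items sorted by $\Delta$, in which points with the same $\Delta$ are within $6\Delta$ of one another.

The index has five parts.

1. (pivots) Each level $m$ has a set $P_m\subseteq S$ of $O(n\log m/m)$ points that meets every ball $B(x,r_m(x))$. The set $P_n$ is a single point.
2. (lists) Each $p\in P_{2m}$ has a list of $O(b^3\log^2m)$ points of $P_m$. The list meets $B(x,r_m(x))$ whenever $p$ serves $x$ at level $2m$.
3. (buckets) At a low level $m$, we store $r_m(x)$ for all $x$. Each $p\in P_m$ points to $O(b^3\log^2b)$ disjoint buckets of size $b^{O(1)}$. Together they contain every item with $d(p,x)\le10.5\Delta$.
4. (blocks) At a high level $m$, each $p\in P_m$ stores $R_p=3\max r_m(x)$, the maximum being over the points it serves. It also stores at most $b^6$ disjoint intervals of one fixed array of $S$. Their union contains $B(p,R_p)$ and has at most $b^4m$ points.
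5. (trees) Each stage, defined next, has a family of ternary trees.

Let $a$ be a sufficiently large absolute constant, and put
$$g=(1+\epsilon)^{1/4},\quad W=b^{\lceil\log(400/\epsilon)\rceil},\quad \Lambda=\log(b/\epsilon)+\log\log n,\quad H=2^{a\Lambda^3}.$$
Then $\Lambda=O(L)$ and $\log W=O(\Lambda^2)$. By (1),
$$r_{m/W}(x)\le\frac{\epsilon}{400}\,r_m(x).\tag{3}$$

Start at level $n$. While the current level $m$ is at least $H$, schedule a *long stage* from $m$ to $m'=m/2^{\lceil\log m/(a\Lambda)\rceil}$, followed by a *short stage* from $m'$ to $m'/W$. Long stages use the optimal rule and short stages use the greedy rule.

A stage of either kind, from $m$ to $m'$, has $\log m\ge a\Lambda^3/2$. Hence
$$\log(bWm/m')=O\big(\log m/(a\Lambda)\big),\tag{4}$$
with a constant independent of $a$. For large $a$ this gives $W\le m^{1/4}$ and $m'/W\ge\sqrt m\ge T$.

Such a stage has one tree for each $p\in P_{m/W}$. Every node of the tree has a candidate set $A$, and it is a leaf if $|A|<m'/W$. The root set is $G=B(p,r_m(p))$, which has at most $bm$ points. The root's probe is chosen by the stage's rule.

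At an internal node with probe $x$, let $\mu$ be a median of $d(x,y)$ over $y\in A$. The node has three children:

- The *left* child has the set $\{y\in A:d(x,y)<\mu\}$ and keeps the probe $x$.
- The *right* child has the set $\{y\in A:d(x,y)>\mu\}$ and keeps the probe $x$.
- The *middle* child has the set $A[x,\mu/g^2]$ and, unless it is a leaf, gets a new probe from the rule.

The candidate sets are not stored. An internal node stores its children, $x$, $\mu$ and $r_{m'}(x)$. For each $l\in\{m',m'/W\}$ it also stores a point of $P_l$ within $r_l(x)$ of $x$.

To construct parts 1–3 we need a sampling lemma. Call a nonempty $F\subseteq S$ *visible* from $p$ if it lies in a ball around $p$ with at most $2b^3|F|$ points.

**Lemma 2.2.** (Sampling) *Let $M\ge b$. Consider at most $M$ sets, each visible from $p$ and of size at most $M$. Order $S$ uniformly at random. With probability at least $1-M^{-2}$, the sets have only $O(b^3\log^2M)$ distinct first points.*

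*Proof.* Let $V_j$ consist of the $\min(2^j,n)$ points nearest to $p$, with ties broken in a fixed way. Each set $F$ lies in some $V_j$ with $2^j\le4b^3|F|$, so $O(\log M)$ values of $j$ suffice. The first $\lceil12b^3\ln M\rceil$ points of that $V_j$ all miss $F$ with probability at most $M^{-3}$. If they do not, they include the first point of $F$. A union bound finishes the proof. □

**Theorem 2.3.** (Space bound) *The index exists for every $S$ and occupies $O(n)$ words, with an absolute constant.*

*Proof.* *Pivots and lists.* Work down from level $n$. At level $m$, draw a random order and put the first point of each ball $B(x,r_m(x))$ into $P_m$.

Generate the order by independent uniform priorities in $[0,1]$. On average, $n\ln m/m$ points have priority at most $\ln m/m$, and each ball misses all of them with probability at most $1/m$. So the expected number of first points is at most $n(1+\ln m)/m$.

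Suppose $p$ serves $x$ at level $2m$. Then
$$B(x,r_m(x))\subseteq B(p,4r_{2m}(x))\subseteq B(x,7r_{2m}(x)),$$
and the last ball has at most $2b^3m$ points. So the first ball is visible from $p$. By (2), Lemma 2.2 applies to these balls with $M=2b^3m$, and their first points form the list of $p$.

If the list is too long, draw private orders for $p$ until one works, and add the resulting list to $P_m$. This adds at most $n\cdot M^{-2}\cdot M$ points in expectation. Repeat the level until $|P_m|$ is within twice its expected bound. The lists occupy
$$\sum_{m\ge T}O(nb^3\log^3m/m)=O(n)$$
words, where the sum is over levels.

*Buckets.* A low level has $O(n)$ items. Draw a random order, and group the items $(x,\Delta)$ by the first point of $B(x,3\Delta)$. Each group, once sorted, is a bucket. Its size is $O(b^4m)$ by (2), since $3\Delta\le6r_m(x)$.

The items required by $p$ satisfy $d(p,x)\le21r_m(x)$, so there are $O(b^6m)$ of them. Their balls have at most $b^3m$ points, and are visible from $p$ because
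$$B(x,3\Delta)\subseteq B(p,13.5\Delta)\subseteq B(x,24\Delta).$$
Apply Lemma 2.2 with $M=\Theta(b^6m)=b^{O(1)}$. If the order fails for $p$, group private copies of its required items using an order that works. These copies cost $O(1)$ expected words per pivot. The pointers cost $O(|P_m|b^3\log^2b)=O(n)$ words. Repetition again makes the space bound certain.

*Blocks.* Take a cover tree on $S$ [BKL06]. We use only its defining invariants. Its nodes at scale $i$ are more than $2^i$ apart, and each point is within $2^{i+1}$ of its ancestor at that scale. List $S$ in depth-first leaf order, so that every subtree is an interval.

Let $R=R_p=3r_m(x)$, where $p$ serves $x$, and choose $i$ with $R/4<2^i\le R/2$. Store the subtrees of the scale-$i$ ancestors of points in $B(p,R)$. Their points lie in $B(p,3R)\subseteq B(x,12r_m(x))$, so there are at most $b^4m$ of them.

The balls of radius $R/8$ around these ancestors are disjoint and lie within $8R$ of any one ancestor. Hence there are at most $b^6$ ancestors. The space is $\sum_{m>b^{11}}O(b^6n\log m/m)=O(n)$.

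*Trees.* A left or right edge at least halves the candidate set. A path therefore has at most $s=1+\log(bWm/m')$ such edges. By Lemma 2.1 it has $u=O(b^2\log m)$ middle edges under either rule.

A node is determined by its depth and by the positions and directions of the left and right edges above it. So the tree has at most
$$(u+s+1)(2u+2s+1)^s=2^{O(s\Lambda)}$$
nodes. By (4) this is at most $m^{1/4}$ for large $a$. The stage occupies $O(|P_{m/W}|\,m^{1/4})=O(n\log m/\sqrt m)$ words, and these terms sum to $O(n)$. □

Apart from computing the optimal rule, the construction takes expected polynomial time. By Lemma 2.1, exhaustive search of the game computes that rule in time $n^{O(b^2\log_bn)}$.

### 2.3. Finding the Nearest Neighbor

Write $f(x)=d(q,x)$, and let $\hat t$ be the closest point evaluated so far. For the analysis, fix a nearest neighbor $t$ and put $\delta=f(t)$.

**Algorithm 1: Descend**

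1. Mark level $n$ as *reached*, with the point of $P_n$ as its *anchor*. If there is a first stage, select any of its trees; its root set is $S$.
2. For each stage, from $m$ to $m'$, walk down the selected tree. Evaluate $f(x)$ at the root and after each middle edge, and reuse it otherwise.
   - (a) At a leaf, end the algorithm.
   - (b) If $f(x)\le r_{m'}(x)/20$, the stage *succeeds*. Level $m'$ is reached, and its anchor is the stored point of $P_{m'}$. The stored point of $P_{m'/W}$ selects the tree for the next stage.
   - (c) Otherwise go left if $f(x)<\mu/g$, right if $f(x)>g\mu$, and to the middle in the remaining case.

**Algorithm 2: Find-Nearest**

Run Descend. Then, for each trial level $m$ in increasing order:

1. Let $p$ be the anchor of the smallest reached level above $m$. Move down one level at a time to $m$, each time replacing $p$ by the member of its list closest to $q$.
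2. If $m$ is high, evaluate all points in the blocks of $p$. Return $\hat t$ if $f(p)+f(\hat t)\le R_p$.
3. If $m$ is low, put $R=f(p)+r_m(p)$.
   - (a) Take the powers $\Delta$ of $\beta$ in $[R/51,4R]$ in increasing order. In each bucket of $p$, evaluate items with this $\Delta$ until one has $f(x)>7\Delta$ or none remain. An evaluated item with $f(x)\le7\Delta$ is a *hit*.
   - (b) Quit step (a) as soon as the current $\Delta$ has at least $m$ hits and $f(\hat t)\le\Delta/\beta$.
   - (c) Return $\hat t$ if $r_m(\hat t)\ge3f(\hat t)$.

If no trial returns, use brute force.

**Lemma 2.4.** (Anchors) *Every anchor serves $t$ at its level. After a stage succeeds in reaching $m'$, the next root set $G'$ satisfies*
$$B(t,r_{m'}(t)/2)\subseteq G'\subseteq B(t,2r_{m'}(t)).$$

*Proof.* At level $n$ every point serves $t$. For a successful stage, write $r=r_{m'}(t)$. We have $d(x,t)\le2f(x)\le r_{m'}(x)/10$, and so $r_{m'}(x)\le10r/9$. The anchor is therefore within $11r/9$ of $t$.

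By (3), the stored point $p'\in P_{m'/W}$ is within $r/4$ of $t$. Thus $r_{m'}(p')\in[3r/4,5r/4]$, which gives both inclusions. □

Call a level $m$ *adequate* if $\delta\le r_m(t)$.

**Lemma 2.5.** (Adequate trials) *A trial at an adequate level $m$ evaluates $t$. If $m$ is high, the trial returns. If $m$ is low, it has at most $\lceil m\rceil$ hits at each $\Delta\ge\beta\delta$.*

*Proof.* Suppose that a pivot serves $t$ at level $2l$, where $l\ge m$. The closest member $p$ of its list has $f(p)\le r_l(t)+\delta$. Hence $d(p,t)\le r_l(t)+2\delta\le3r_l(t)$, and $p$ serves $t$ at level $l$. Writing $r=r_m(t)$, we conclude that step 1 ends with
$$f(p)\le r+\delta,\qquad d(p,t)\le r+2\delta\le3r.$$
If $m$ is high, then $R_p\ge3r$. So the blocks contain $t$ and the test in step 2 passes.

Let $m$ be low. We have $r\le r_m(p)+2f(p)\le2R$ and $R\le2r+4r=6r$. Let $\Delta^*$ be the least power of $\beta$ that is at least $\max(\delta,r/8.5)$. Then
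$$\Delta^*\in[r/8.5,2r]\subseteq[R/51,4R],\qquad d(p,t)\le10.5\Delta^*.$$
So $(t,\Delta^*)$ is an item in a bucket of $p$. Every item with this $\Delta^*$ in that bucket has $f(x)\le6\Delta^*+\delta\le7\Delta^*$. The scan therefore reaches $t$ unless it quits first.

Now suppose that some $\Delta\ge\beta\delta$ has at least $m$ hits. These are distinct points, so
$$r\le7\Delta+\delta\le8.5\Delta/\beta.$$
It follows that $\Delta^*\le\Delta/\beta$. Quitting requires both $\Delta\ge\beta\delta$ and $m$ hits, so it can only happen after the scan at $\Delta^*$ is complete. Conversely, if such a $\Delta$ reaches $\lceil m\rceil$ hits, then $t$ has already been evaluated, and the scan quits. □

**Theorem 2.6.** (Correctness) *Find-Nearest returns a nearest neighbor of every $q\in X$.*

*Proof.* If step 2 returns, then $d(p,t)\le f(p)+f(\hat t)\le R_p$, so $t$ was evaluated. If step 3 returns, then
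$$r_m(t)\ge r_m(\hat t)-f(\hat t)-\delta\ge\delta.$$
The level is adequate, so $t$ was evaluated by Lemma 2.5. □

## 3. The Runtime Analysis

### 3.1. Query Analysis

When $\delta>0$, a ball of radius less than $\delta$ around $q$ contains only $q$. Expansion of $S\cup\{q\}$ therefore gives
$$|\{x\in S:f(x)<2^j\delta\}|\le c^j.\tag{5}$$
This is trivial when $\delta=0$. In particular, an inadequate level $m$ satisfies $m\le c$, because all of $B(t,r_m(t))$ is at distance less than $2\delta$ from $q$.

Call a stage from $m$ to $m'$ *clean* if the level $m'/W$ is adequate. The clean stages precede all the others. The first lemma says that a clean stage keeps an entire ball around $t$ among its candidates.

**Lemma 3.1.** (Progress) *A clean stage succeeds. If it is a long stage from $m$ to $m'$ with root set $G$, it makes at most $1+D(G)-D(K)$ evaluations, where $K=B(t,2r_{m'/W}(t))$.*

*Proof.* We show that $K$ lies in the candidate set of every visited node. At the root this follows from Lemma 2.4 and (3), or from $G=S$ in the first stage.

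Put $r=r_{m'}(t)$. At a node where the stage does not succeed,
$$20f(x)>r_{m'}(x)\ge r-2f(x),$$
so $r<22f(x)$. For $y\in K$, cleanness and (3) give
$$|d(x,y)-f(x)|\le f(y)\le3r_{m'/W}(t)\le\frac{66\epsilon}{400}f(x).$$
Since $g-1\ge1-1/g\ge\epsilon/5$, we obtain $f(x)/g\le d(x,y)\le gf(x)$. In each of the three cases of step 2(c), $y$ thus belongs to the chosen child.

As $|K|\ge m'/W$, the walk never reaches a leaf, and the stage succeeds.

Between consecutive evaluations, the candidate set passes from some $A$ to a subset of $A[x,v]$, where $x$ is the rule's probe for $A$. Under the optimal rule this lowers $D$ by at least one. The last candidate set contains $K$, which gives the bound. □

**Lemma 3.2.** (Descent bound) *Descend makes at most $D(S)+c^2L^{O(1)}$ evaluations and crosses at most $\log n+L^{O(1)}$ left or right edges. The smallest level it reaches is at most $\max(H,c^2)$.*

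*Proof.* Each long stage multiplies $\log m$ by at most $1-1/(a\Lambda)$. There are therefore $O(\Lambda\log\log n)=O(\Lambda^2)$ stages.

Let $G_j$ and $K_j$ be the sets of Lemma 3.1 for the $j$th clean long stage, and let that stage end at $m'$. The following short stage ends at $m'/W$. If there is a further clean long stage, Lemma 2.4 gives
$$G_{j+1}\subseteq B(t,2r_{m'/W}(t))=K_j.$$
The bounds of Lemma 3.1 thus telescope to at most $D(S)+O(\Lambda^2)$.

By Lemma 2.1, each short stage makes $O(b^2\log_b(bW^2))=O(b^2\Lambda)$ evaluations.

A stage that is not clean has $\sqrt m\le m'/W\le c$. Its root set has at most $bc^2$ points, so it makes $O(b^2\log c)$ evaluations. Only such a stage can end the descent early, which proves the last assertion.

Finally, each stage crosses at most $\log(m/m')+O(\Lambda^2)$ left or right edges, and the terms $\log(m/m')$ sum to at most $\log n$. □

**Lemma 3.3.** (Trial bound) *The trials, including any final brute force search, take time $c^3L^{O(1)}$.*

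*Proof.* We first claim that a trial which does not return has $m\le c^2$. If $m$ is inadequate, then $m\le c$. Otherwise Lemma 2.5 shows that $m$ is low, $f(\hat t)=\delta$ and $r_m(\hat t)<3\delta$. The claim then follows from (5).

Consequently there are $O(\log c)$ trials, each with $m\le\max(T,bc^2)$. The final brute force search occurs only if $n\le bc^2$.

*Step 1.* Every stage has $m'\ge\sqrt m$. Together with Lemma 3.2, this shows that the trial at level $m$ starts from a level at most $\max(H,c^2,m^2)$. The logarithm of that level is $O(L^3)$. So the lists have total length $b^3L^{O(1)}$.

*Step 2.* Here $m>b^{11}$ and the preceding trial did not return, so $b^{10}<m/b\le c^2$. The blocks contain at most $b^4m\le b^5c^2\le c^3$ points.

*Step 3.* There are $O(1)$ values of $\Delta$. For each, binary searches locate the items in time $O(b^3\log^3b)$, and each bucket contributes at most one evaluation that is not a hit. It remains to count the hits at one value of $\Delta$.

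- If $m$ is adequate and $\Delta\ge\beta\delta$, there are at most $\lceil m\rceil$, by Lemma 2.5.
- If $\Delta<\beta\delta$, each hit has $f(x)<7.5\delta$. There are at most $c^3$, by (5).
- If $m$ is inadequate, note that each hit has $f(x)\le14r_m(x)$. By (2) there are at most $b^5m\le m^3\le c^3$. □

The main theorem follows by combining these bounds.

**Theorem 3.4.** (Query time) *For every $n$-point metric space $S$ and every $0<\epsilon\le1/10$, there is an index of $O(n)$ words with a deterministic exact query algorithm. If $S\cup\{q\}$ has expansion constant $c$, the query $q$ uses at most*
$$D_\epsilon(S)+c^3L^{O(1)}$$
*distance evaluations and $O(D_\epsilon(S)+\log n)+c^3L^{O(1)}$ time, where $L=\log(c/\epsilon)+\log\log n$.*

*Proof.* If $n<2b^3\log^3b$, brute force meets the bounds. Otherwise apply Theorems 2.3 and 2.6 and Lemmas 3.2 and 3.3. □

### 3.2. Consequences

**Corollary 3.5.** (Instance optimality) *For fixed $c$ and $\epsilon$, the number of evaluations is at most $(1+o(1))D_\epsilon(S)$ as $n\to\infty$, uniformly in $S$.*

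*Proof.* The additive term is $(\log\log n)^{O(1)}$, so it suffices to show $D(S)\ge\log_Wn$. The adversary keeps a ball $B(y,2r_m(y))$ among the candidates, starting with $m=n$.

Let $m>W$ and $r=r_m(y)$, and let $x$ be the next probe. Some point of $S$ is at distance exactly $r$ from $y$. Either that point or $y$ is at distance at least $r/2$ from $x$; call it $y'$. Since $r_m(y')\le2r$, the ball $B(y',2r_{m/W}(y'))$ has radius at most $\epsilon r/100$ by (3). It lies in the old ball, and its distances to $x$ agree within a factor $1+\epsilon$. So one answer preserves it.

Thus at least two candidates survive $j$ probes whenever $n/W^j>1$. □

**Corollary 3.6.** (Worst case) *In expected polynomial time one can build an index of $O(n)$ words with deterministic exact query time $O(c^2\log_cn+c^3\log^{O(1)}c)$.*

*Proof.* Take $\epsilon=1/10$ and use the greedy rule in every stage. Only the count of evaluations in long stages changes. By Lemma 2.1, a stage makes $O(b^2\log_b(bWm/m'))$ evaluations. Summing over stages and using $b\le4c$, the query time is $O(c^2\log_cn)+c^3L^{O(1)}$.

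If $\log n\le c^2$, then $L=O(\log c)$. Otherwise $c<\sqrt{\log n}$ and $L=O(\log\log n)$, so the first term absorbs the second. □

## 4. A Lower Bound for Linear Space

In this section the query algorithm may read its entire index and compute for free. It obtains further information only by evaluating $d(q,x)$ for $x\in S$. Cover trees and the index above both work this way. All distances below are bounded integers, so $O(n)$ words amount to $O(n\log n)$ bits.

**Theorem 4.1.** (Additive term) *For infinitely many $c$ there is a family of datasets of size $n=c^{O(1)}$, with queries for which $S\cup\{q\}$ has expansion constant at most $c$, such that the following holds. Any scheme with an index of $o(n\log^2n)$ bits that answers each query correctly with probability at least $1/2$ makes $\Omega(c^{9/4}/\log c)$ evaluations in the worst case.*

On these datasets $D_\epsilon(S)=O(c^2)$ by Lemma 2.1, so the bound applies to the additive term of Theorem 3.4.

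*Proof.* For a large integer $s$, put
$$k=s\lceil\log^2s\rceil,\qquad K=s^2k^2,\qquad w=K/k,\qquad N=K^2s.$$
Take $N$ *sites* and $K$ *keys*, and join each site to each key independently with probability $k/K$. The expected degrees are $k$ for a site and $Kw/s$ for a key. Call the graph *typical* if every degree is within a factor two of its expectation. By Chernoff's bound, this has probability at least $1/2$.

*The metric.* Add one more vertex, the *hub*, and define two distance functions.

| Pair | $d_0$ | $d_1$ |
|---|---|---|
| adjacent site and key | 20 | 20 |
| nonadjacent site and key | 44 | 60 |
| two sites with a common key | 40 | 40 |
| two other sites | 64 | 80 |
| two keys | 40 | 40 |
| hub and site | 32 | – |
| hub and key | 24 | – |

Each edge between a key $j$ and a site $t$ defines a query $q_{j,t}$. Its $d_0$-distances are:

- 12 to $t$, 32 to the other neighbors of $j$, and 52 to all remaining sites;
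- 13 to $j$, and 32 to all other keys;
- 26 to the hub.

Checking the types of triangles shows that $d_1$ is a metric, and that $d_0$ is a metric on the vertices together with any one query.

Give each site and key $v$ a *shadow* $v'$, and set
$$d(u,v)=d_0(u,v),\qquad d(u,v')=d_0(u,v)+16,\qquad d(u',v')=d_1(u,v).$$
This is a metric because $d_0\le d_1\le d_0+32$.

Now replace vertices by clusters. A site stays a single point, and its shadow becomes $s$ points. A key and its shadow each become $w$ points. Distances inside these clusters are 1. The hub becomes $s$ groups of $K$ points, with distance 1 inside a group and 2 between groups. The resulting set $S$ has $n=\Theta(K^2s^2)$ points, and $t$ is the unique nearest neighbor of $q_{j,t}$.

*Expansion.* In a typical graph we have the following counts.

- The keys adjacent to a site hold $\Theta(K)$ points, and all keys hold $Kw$ points. The same holds for their shadows.
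- A key has $\Theta(Kw/s)=\Omega(Ks^2)$ adjacent sites, whose shadows hold $\Theta(Kw)$ points.
- The sites that share a key with a given site hold $O(K^2)$ points, shadows included.

In the next table, an entry $(\rho,\ell)$ means that the ball of radius $\rho$ has $\Omega(\ell)$ points.

| Center | Radii and sizes |
|---|---|
| site | $(1,1),\ (16,s),\ (20,K),\ (32,Ks),\ (40,Ks^2)$ |
| shadow of a site | $(1,1),\ (20,K),\ (40,Ks^2)$ |
| key or its shadow | $(1,w),\ (20,Ks^2)$ |
| hub | $(1,K),\ (2,Ks),\ (24,Ks^2)$ |
| query | $(1,1),\ (13,w),\ (26,Ks),\ (32,Ks^2)$ |

For consecutive entries $(\rho,\ell),(\rho',\ell')$ in a row, the same counts show that $O(K\ell)$ points are at distance less than $2\rho'$ from the center. Balls of radius below 2 have at most $K$ points, and every row ends with a ball of $\Omega(n/K)$ points. So the expansion constant is at most some $c=\Theta(K)$, and $N=\Theta(c^{9/4}/\log c)$.

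*Counting.* Suppose the index has $I$ bits and a query makes at most $Q\le N/100-1$ evaluations. For a key $j$, define the *blank run* by answering as for a query $q_{j,t}$, except that every neighbor of $j$ is reported at distance 32 and its shadow at distance 48. Allow at most $Q$ evaluations. The run *touches* a site if it evaluates or outputs that site or a point of its shadow.

If the blank run does not touch a neighbor $t$ of $j$, then the run on $q_{j,t}$ is identical and errs. So in a typical graph, each edge is touched by its key's blank run with probability at least $1/2$. Such a graph has at least $Nk/2$ edges, and with probability at least $1/3$ a quarter of them are touched. Overall, at least $Nk/8$ edges are touched with probability at least $1/6$.

On the other hand, fix the random bits and an arbitrary index string. Reveal whether a pair $(j,x)$ is an edge only when the blank run for $j$ first touches $x$. At most $KN/100$ pairs are revealed, and each is an edge independently with probability $k/K$. The probability of finding at least $Nk/8$ edges is at most $(8e/100)^{Nk/8}\le2^{-Nk/8}$.

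A union bound over index strings gives $2^{I-Nk/8}\ge1/6$. Hence $I=\Omega(Nk)=\Omega(n\log^2n)$. □
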